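# SPARSE REPRESENTATION FOR THE EXCESS OF ALL CUTS OVER THE MINIMUM IN AN UNDIRECTED NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract** The *excess* of a cut is its weight minus the weight $\lambda$ of a minimum cut. We prove that, for $0<\varepsilon<1$, every connected undirected network with $n$ vertices and positive real edge weights has a reweighted subnetwork with $O(n/\varepsilon^2)$ edges that has the same $\lambda$ and preserves the excess of every cut within a factor $1\pm\varepsilon$. This subnetwork has the same cactus representation as the original one, and its size has the order already needed for ordinary cut sparsifiers. For integer weights and $\lambda\ge 600(k+1)$, we deduce that $O(n\sqrt{k+1})$ weighted edges represent exactly all cuts of weight at most $\lambda+k$, and we show that this order is best possible. Finally, we prove that $O(n\varepsilon^{-2}\log^8(n/\varepsilon))$ reweighted terms suffice to preserve all excesses within $1\pm\varepsilon$ in a hypergraph, or in any sum of symmetric submodular functions that vanish on the empty set.

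## 1. Introduction

Let $N=(V,E,c)$ be a connected undirected network with $n$ vertices and positive edge weights. Write $d(X)$ for the weight of a cut $\{X,\overline X\}$, and $\lambda$ for the least such weight. There are two classical ways to describe cuts of $N$ by a structure of linear size. The cactus of Dinits, Karzanov and Lomonosov [11] describes the minimum cuts exactly, but gives no weights for the other cuts. A cut sparsifier [6, 3] has $O(n/\varepsilon^2)$ edges and describes every cut, but with an error of $\varepsilon d(X)$. It need not distinguish a minimum cut from a cut of weight $(1+\varepsilon)\lambda$.

Much work has addressed the cuts just above the minimum. For integer weights, Dinitz and Nutov [12] represent the cuts of weight $\lambda$ and $\lambda+1$ in $O(n)$ space. The sparse certificate of Nagamochi and Ibaraki [21] keeps all cuts of weight at most $\lambda+k$, but its size bound $O((\lambda+k)n)$ grows with $\lambda$. The polygon representation of Benczúr [4], developed with Goemans [5], describes the cuts of weight below $6\lambda/5$ by up to quadratically many diagonals. More recently, Klein, Olver and Yeoh [17] covered the edges of each cut sufficiently close to the minimum by a constant number of cuts from one laminar family. Sun [26], following work of Gholami, Hajiaghayi and Mittal, displayed the cuts of weight below $5\lambda/4$ as arcs of four cyclic orders. These last results describe the shapes of the cuts, and do not compress their weights.

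This paper shows that the guarantees of the cactus and of the sparsifier follow from one stronger guarantee, which holds at the same size. For $0<\varepsilon<1$, there is a reweighted subnetwork with $O(n/\varepsilon^2)$ edges whose cut function $d'$ satisfies

$$|d'(X)-d(X)|\le\varepsilon\,(d(X)-\lambda)\quad\text{for every cut }\{X,\overline X\}\tag{1.1}$$

(Theorem 5.2). The bound is independent of the weights. Its order is necessary even for ordinary cut sparsifiers [1, 7]. We know of no earlier subquadratic bound for (1.1), even with $\varepsilon=1/2$.

Section 6 gives three consequences. For integer weights and $\lambda\ge600(k+1)$, all cuts of weight at most $\lambda+k$ are represented exactly by $O(n\sqrt{k+1})$ edges, which is tight. One sparse network predicts, within $1\pm\varepsilon$, the gain in connectivity from every possible augmentation. One network with $O(n\varepsilon^{-2}\log^2n)$ edges preserves the probability of disconnection within $1\pm\varepsilon$, at all failure rates for which a minimum cut fails with probability at most $n^{-16}$. Section 7 proves (1.1) for hypergraphs and sums of symmetric submodular functions, with a polylogarithmic loss in size. Ordinary sparsifiers for these were obtained in [8, 14].

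Our starting point is the cactus construction of Nagamochi and Kameda [22]. They show that one chain of minimum cuts reveals whole circular partitions of further minimum cuts, and they assemble these by a union of complementary partitions. We build approximate circular partitions at every scale of excess and unite them from one scale to the next, at a total cost linear in $n$. It follows that the incidence vectors of all near-minimum cuts lie close to one subspace of small dimension, each at a distance proportional to its own excess. We then delete edges while holding this subspace fixed, by the partial coloring method of [24, 15, 18].

The linear algebra of cuts has been studied for query complexity. Lee, Li, Santha and Zhang [20] showed that the minimum cuts span at most $2n-3$ dimensions. They also introduced a related, one-sided $\ell_1$-approximate dimension as a tool for lower bounds. Lee [19] showed that near-linearly many cut weights certify the value $\lambda$.

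## 2. Preliminaries

### 2.1. Cuts and Excess

We identify a cut with either of its sides $X$, where $\emptyset\ne X\ne V$. We write $c(A,B)$ for the total weight of the edges between disjoint sets $A$ and $B$. The **excess** of $X$ is $g(X)=d(X)-\lambda$. We say that $X$ **splits** a set $A$ if both $X$ and $\overline X$ meet $A$. Submodularity gives

$$g(X\cap Y)+g(X\cup Y)\le g(X)+g(Y)\quad\text{if }X\cap Y\ne\emptyset,\ X\cup Y\ne V.\tag{2.1}$$

Two cuts $X,Y$ **cross** if their four **corners** $V_1=X\cap Y$, $V_2=Y-X$, $V_3=\overline{X\cup Y}$, $V_4=X-Y$ are nonempty. In this case,

$$g(X)+g(Y)=g(V_2)+g(V_4)+2c(V_1,V_3)=g(V_1)+g(V_3)+2c(V_2,V_4).\tag{2.2}$$

A family of pairwise noncrossing cuts has fewer than $2n$ members.

Let $\chi(X)\in\mathbb R^E$ be the incidence vector of the edges in the cut $X$. Distances in $\mathbb R^E$ refer to the norm $\|z\|_c=\sum_e c(e)|z(e)|$.

**Definition 2.1** *For $0<\varepsilon<1$, a network $(V,E',c')$ with $E'\subseteq E$ is an* **$\varepsilon$-excess sparsifier** *of $N$ if it satisfies* (1.1). □

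Such a network has the same $\lambda$ and the same minimum cuts as $N$, and each of its excesses is within a factor $1\pm\varepsilon$ of the original one.

### 2.2. Complementary Partitions

All partitions have at least two blocks. As in [22], two partitions of $V$ are **complementary** if a block of one and a block of the other together cover $V$. A family of partitions is **connected** if it forms a connected graph when non-complementary members are joined. For cuts, this graph is the **crossing graph**. The **atoms** of a family are the blocks of its common refinement.

**Lemma 2.1** (i) *Let $\mathcal A,\mathcal B$ be connected families such that each member of $\mathcal A$ is complementary with each member of $\mathcal B$. Then their partitions into atoms are complementary. In particular, a cut that crosses no member of a connected family of cuts has a side inside an atom.*

(ii) *Let $\pi_1,\dots,\pi_\nu$ be pairwise complementary partitions, each with at least four blocks, of a set with $a\ge4$ elements. Then $q=a-2-\sum_j(|\pi_j|-2)$ is nonnegative, and hence $\sum_j|\pi_j|\le2a$. No element is a singleton block of two of the partitions, and at most $3q$ elements are singleton blocks of none.*

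**Proof:** (i) Fix $\sigma\in\mathcal B$. For $\pi\in\mathcal A$, choose $B_\pi\in\pi$ and $C_\pi\in\sigma$ with $B_\pi\cup C_\pi=V$. If $C_\pi\ne C_{\pi'}$, then $B_\pi\cup B_{\pi'}=V$. By connectedness, all $C_\pi$ are therefore one block $C$, and the atom $\bigcap_\pi B_\pi$ contains $\overline C$. Thus the partition into atoms of $\mathcal A$ is complementary with every $\sigma\in\mathcal B$. Repeat the argument with this partition in place of $\sigma$ and $\mathcal B$ in place of $\mathcal A$.

(ii) The cuts given by all blocks and all singletons are pairwise noncrossing. They correspond to the edges of a tree whose leaves are the $a$ elements and whose inner nodes have degree at least three. Each of these cuts has a side inside a block of $\pi_j$, so $\pi_j$ is the partition into branches at one inner node. Expand the other inner nodes into nodes of degree three. The sum of $\deg-2$ over the inner nodes is $a-2$, so there are exactly $q$ nodes of degree three. The assertions follow because every leaf has one neighbor. □

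## 3. Representing Near-Minimum Cuts by Circular Partitions

This section covers the cuts of excess at most $t$ by circular partitions whose arcs all have excess $O(t)$.

### 3.1. Chord Systems

For later use, the next definition allows any network, possibly disconnected or with parallel edges, and any real number $\lambda$ in $g=d-\lambda$.

**Definition 3.1** *Place $p$ points on a circle. A* **chord system** *with threshold $\theta>0$ assigns cuts $\{S(i,j),S(j,i)\}$ to some chords $ij$. Put $g(ij)=g(S(i,j))$ for these chords and $g(ij)=\infty$ for the others. We require* (i) *and* (ii):

(i) *$g(ij)\ge0$ for every chord.*

(ii) *If $i,j,k,l$ are in clockwise order and $g(ik)+g(jl)<\theta$, then $S(i,j),S(j,k),S(k,l),S(l,i)$ are defined and partition $V$, and $S(i,k)=S(i,j)\cup S(j,k)$.* □

In (ii), each of the chords $ij,jk,kl,li$ has excess at most $g(ik)+g(jl)$, by (2.2). We write $\chi(ij)$ for $\chi(S(i,j))$.

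For example, a cyclic order of $V$ whose arcs all have weight at least $\lambda$ gives a chord system with any threshold. Its points are the gaps between consecutive vertices. A second example comes from the following part of the polygon representation theorem, where $\lambda$ is again the minimum cut weight.

**Lemma 3.1** [4, 5] *Let $\mathcal C$ be a component, with at least two members, of the crossing graph of the cuts of excess less than $\lambda/5$. Some atoms of $\mathcal C$, called outside atoms, can be ordered cyclically so that every cut in $\mathcal C$ divides them into two arcs of at least two atoms each, and distinct cuts divide them differently.* □

**Lemma 3.2** *There are chord systems with threshold $\lambda/5$, with at most $2n$ points in total, that contain all but at most $2n$ of the cuts of excess less than $\lambda/5$.*

**Proof:** At most $2n$ components consist of one cut. For any other component $\mathcal C$, put a point between each two consecutive outside atoms. Assign each member of $\mathcal C$, and the cut around each outside atom, to the corresponding chord.

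Consider two crossing chords of total excess less than $\lambda/5$. Their cuts belong to $\mathcal C$ and cross. Each corner is a union of atoms, contains an outside atom, and has excess less than $\lambda/5$. If a corner is not in $\mathcal C$, it crosses no member of $\mathcal C$, so it is a single outside atom by Lemma 2.1(i). In either case it is the cut assigned to its chord. This proves condition (ii). Lemma 2.1 bounds the number of points. □

### 3.2. Cells

A **cell** is a set of either two points (a chord) or at least four points (a **face**). It is a **$t$-cell** if all chords between its points have excess at most $t$. For a point $i$ of a face $K$, let $i^-$ and $i^+$ be its predecessor and successor in $K$. A **diagonal** of $K$ joins two nonconsecutive points of $K$.

**Lemma 3.3** *Let a face $K$ be a $t$-cell, where $2t<\theta$. The sets $S(i,i^+)$, $i\in K$, form a partition of $V$ into blocks, and $S(i,j)$ is the union of the blocks from $i$ to $j$. Let $\varphi_K(i)$ be the incidence vector of the edges between $S(i^-,i)$ and $S(i,i^+)$. Let $L_K(i,j)$ be the set of edges of the cut $S(i,j)$ that join nonconsecutive blocks. Then, for distinct $i,j\in K$,*

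$$\chi(ij)=\varphi_K(i)+\varphi_K(j)+\mathbf 1_{L_K(i,j)},\qquad c(L_K(i,j))\le3t.\tag{3.1}$$

**Proof:** Induction using Definition 3.1(ii) shows that $S(i,j)$ is the disjoint union of its blocks whenever there are at most $|K|-2$ of them. Applying this to both sides of a diagonal shows that the blocks partition $V$. The case of $|K|-1$ blocks follows by complementation. The equality in (3.1) is now immediate.

By (2.2), two arcs of blocks that are separated by a block on each side are joined by weight at most $t$. Hence the edges of $L_K(i,j)$ at the first block of $S(i,j)$ weigh at most $t$. The same holds for the edges at its last block, and for the edges at all its remaining blocks together. □

We put $L_K(i,i)=\emptyset$, so that $L_K(i,j)\triangle L_K(j,k)=L_K(i,k)$ for all $i,j,k\in K$.

**Lemma 3.4** *Let $x_0,\dots,x_h$ be chords of total excess $T<\theta$, each crossing the next. If $u$ is an end of $x_0$ and $v\ne u$ is an end of $x_h$, then $g(uv)\le T$.*

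**Proof:** We use induction on $h$. The cases $h\le1$ are immediate. If $u$ is an end of $x_2$, drop $x_0$ and $x_1$. Otherwise write $x_1=ab$. Since $x_2$ crosses $ab$, it crosses $ua$ or $ub$. This chord has excess at most $g(x_0)+g(x_1)$ and can replace $x_0,x_1$. □

### 3.3. Union of Cells

Two sets of at least two points are **apart** if the circle can be cut into two closed arcs containing one set each. Otherwise they **overlap**. Thus two chords overlap exactly when they cross. Pairwise apart faces satisfy $\sum_K(|K|-2)\le p-2$, and there are at most $2p$ pairwise apart chords.

A set that is apart from $C$ lies in a closed arc between consecutive points of $C$, and sets in different such arcs are apart. The argument of Lemma 2.1(i) therefore gives the following fact.

(∗) If two families are each connected under overlap, and no member of one overlaps a member of the other, then their unions are apart.

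Let $\Gamma(t)$ be the crossing graph of the chords of excess at most $t$. Number the points $1,\dots,p$ clockwise and regard chords as intervals. In each component of $\Gamma(t)$, choose an inclusion-maximal interval as the root. The **depth** of a chord is its distance from the root. Layering by depth is the device used by Gyárfás [13] to color overlap graphs.

**Lemma 3.5** *Let $Z$ be a connected set of chords in $\Gamma(t)$ whose depths lie in $[h,h+4]$ for an integer $h$. Any two chords of $Z$ are at distance at most $25$ in $\Gamma(t)$.*

**Proof:** See Appendix 1. □

For $s=0,1,2$, let $\Gamma_s(t)$ be the set of chords of depth congruent to $s$ modulo 3. For a family $\mathcal D$ of cells, form the components of $\mathcal D\cup\Gamma_s(t)$ under overlap, and replace each component by the union of its members. We denote the result by $\mathcal D\oplus\Gamma_s(t)$.

**Lemma 3.6** *Let $0\le t\le\theta/60$. If $\mathcal D$ consists of pairwise apart $t$-cells, then $\mathcal D\oplus\Gamma_s(t)$ consists of pairwise apart $26t$-cells.*

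**Proof:** The unions are cells, and they are pairwise apart by (∗).

Suppose that distinct noncrossing chords $x,y$ both overlap a cell $K\in\mathcal D$. The open arc of $x$ facing away from $y$ contains a point of $K$, and so does the open arc of $y$ facing away from $x$. The chord joining these two points belongs to $\Gamma(t)$ and crosses both $x$ and $y$.

Consider a component containing a chord of $\Gamma_s(t)$; any other component is one cell of $\mathcal D$. Two chords of $\Gamma_s(t)$ that cross, or overlap the same cell of $\mathcal D$, are at distance at most two. They therefore have equal depth. Since members of $\mathcal D$ do not overlap each other, all chords of $\Gamma_s(t)$ in the component have one depth $h$.

Let $Z$ consist of all chords in the component and all diagonals of its faces. A diagonal overlaps its face, and a chord between points of a face that crosses a diagonal is itself a diagonal. The observation above thus shows that $Z$ is connected and has depths in $[h-2,h+2]$. Every point of the union is an end of a chord in $Z$. Lemmas 3.5 and 3.4 give the bound $26t$. □

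## 4. Dimension of Near-Minimum Cuts

Treating each scale of excess separately would cost $\Omega(p)$ dimensions per scale, and the number of scales is not bounded. We avoid this by paying only for the part of a face that is new at its scale.

### 4.1. Approximate Dimension

**Theorem 4.1** *For a chord system on $p$ points and $0<\varepsilon\le1$, there is a subspace $W\subseteq\mathbb R^E$ of dimension $O(p\varepsilon^{-1}\log(2/\varepsilon))$ such that $\operatorname{dist}(\chi(x),W)\le\varepsilon g(x)$ for every chord $x$ with $g(x)\le\theta/60$.*

**Proof:** Put $\delta=\varepsilon/16$ and $\ell=\lceil\log_2(26/\delta)\rceil$. Take the scales $2^{-j}\theta/60$, $j=0,1,\dots$, until they fall below every positive excess. Divide them into classes according to $j$ modulo $\ell$, and add the scale 0 to each class. A class is then a sequence $0=t_0<t_1<\cdots$ with $26t_{r-1}\le\delta t_r$.

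Fix a class and $s\in\{0,1,2\}$. Define

$$\mathcal D_{-1}=\emptyset,\qquad\mathcal D_r=\mathcal D_{r-1}\oplus\Gamma_s(t_r).$$

By Lemma 3.6, $\mathcal D_r$ consists of pairwise apart $26t_r$-cells, and Lemma 3.3 applies to its faces. We shall put $O(p/\delta)$ vectors in $W$ so that

$$\operatorname{dist}(\chi(ij),W)\le8\delta t_r\quad\text{whenever }i,j\text{ lie in one cell of }\mathcal D_r.\tag{4.1}$$

Doing so for all $3\ell$ choices proves the theorem. Indeed, each chord $x$ in question belongs to some $\Gamma_s(t)$ for a scale $t\le2g(x)$.

Every cell is contained in a cell of each later family. The chords that ever occur as cells are therefore pairwise apart. We put their at most $2p$ vectors in $W$.

For faces we use induction on $r$, and maintain also that $\varphi_K(i)\in W$ for all $i\in K$. A face already in $\mathcal D_{r-1}$ needs no further work. Let $K$ be a new face, and call the faces of $\mathcal D_{r-1}$ contained in it its children. Subdivide the convex polygon $K$ by noncrossing diagonals into regions, each a child or a triangle. The number of diagonals used is

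$$D_K=(|K|-3)-\sum_{K'\text{ child of }K}(|K'|-3)\ge1.$$

The sum of $D_K$ over all new faces at all scales telescopes, and is at most $p$. It suffices to spend $O(D_K/\delta)$ vectors on $K$.

Let $R$ contain the ends of these $D_K$ diagonals. From each region, add one point that is not such an end, if there is one. Then $|R|\le3D_K+1$. For $i\in R$, set $\hat\imath=i$ and put $\varphi_K(i)$ in $W$.

A point $i\in K-R$ lies in just one region. This region is a child $K'$, since all points of a triangle are in $R$. Let $\hat\imath$ be the point added to $R$ from $K'$. Both $i$ and $\hat\imath$ have the same neighbors in $K'$ as in $K$. Hence $\varphi_K(i)=\varphi_{K'}(i)\in W$. Comparing (3.1) for $K$ and $K'$ also gives

$$L_K(\hat\imath,i)=L_{K'}(\hat\imath,i),\qquad c(L_K(\hat\imath,i))\le78t_{r-1}\le3\delta t_r.\tag{4.2}$$

Fix $o\in R$, order $K$ linearly starting at $o$, and put $J_i=L_K(o,i)$. An edge between nonconsecutive blocks belongs to $J_i$ exactly when $i$ lies between its two blocks in this order. For fixed $i\in R$, the sets $J_i\cap J_j$ with $j\in R$, $j\ge i$, thus form a decreasing chain, starting from weight at most $78t_r$. Select $J_i$, and then each set whose weight is more than $\delta t_r$ below that of the last selected set. Put the incidence vectors of these at most $1+78/\delta$ sets in $W$. Since

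$$\mathbf 1_{L_K(i,j)}=\mathbf 1_{J_i}+\mathbf 1_{J_j}-2\cdot\mathbf 1_{J_i\cap J_j},$$

this vector is within $2\delta t_r$ of $W$ for $i,j\in R$. For arbitrary $i,j\in K$, the sets $L_K(i,j)$ and $L_K(\hat\imath,\hat\jmath)$ differ by weight at most $6\delta t_r$, by (4.2). Now (3.1) yields (4.1). □

Combining this theorem with Lemma 3.2, we obtain the following.

**Corollary 4.1** *For a connected network and $0<\varepsilon\le1$, there is a subspace $W$ of dimension $O(n\varepsilon^{-1}\log(2/\varepsilon))$ such that $\operatorname{dist}(\chi(X),W)\le\varepsilon g(X)$ whenever $g(X)\le\lambda/300$.* □

### 4.2. Exact Dimension for Integer Weights

**Theorem 4.2** *In a connected network with integer weights, let $0\le t\le\lambda/300$. The vectors $\chi(X)$ with $g(X)\le t$ span a space of dimension $O(n\sqrt{t+1})$.*

**Proof:** Take the chord systems of Lemma 3.2 and the three families $\emptyset\oplus\Gamma_s(t)$ in each. Their cells have total size $O(n)$. For a face $K$, the vectors $\chi(ij)$, $i,j\in K$, are spanned by the incidence vectors of the edge sets between pairs of blocks. We count the pairs that are joined by an edge.

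There are $|K|$ consecutive pairs. Number the blocks starting at a point $o\in K$. An edge between nonconsecutive blocks $a<b$ has weight at least 1 and lies in $b-a$ of the sets $L_K(o,i)$. By (3.1), the sum of $b-a$ over these joined pairs is at most $78t|K|$. So $O(|K|\sqrt{t+1})$ joined pairs have $b-a>\sqrt{t+1}$. There are at most $|K|\sqrt{t+1}$ other pairs. □

## 5. Constructing an Excess Sparsifier

We delete edges with the partial coloring theorem of Reis and Rothvoss [24], in the form with linear constraints given in [15, 18].

**Lemma 5.1** [18, Theorem 1.1] *Let $A_1,\dots,A_m$ be positive semidefinite $n\times n$ matrices with $\sum_iA_i\preceq I$, and let $H\subseteq\mathbb R^m$ be a subspace of dimension at least $4m/5$. There is $y\in H\cap[-1,1]^m$ with $\Omega(m)$ coordinates equal to $\pm1$ and $\|\sum_iy_iA_i\|_{\rm op}\le16\sqrt{n/m}$.* □

Changing the sign of $y$ if necessary, we may assume that $\Omega(m)$ coordinates equal $-1$. Let $\mathbf L$ be the Laplacian of $N$ and $\mathbf L_e$ that of the weighted edge $e$. We use $A_e=\mathbf L^{+/2}\mathbf L_e\mathbf L^{+/2}$, where $\mathbf L^{+/2}$ is the square root of the pseudoinverse. Below, $C$ is a large absolute constant.

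**Algorithm EXCESS** {Input: $N$, $\varepsilon$, and a subspace $W_0\subseteq\mathbb R^E$ of dimension $w$.}

While the number $m$ of edges exceeds $C(n/\varepsilon^2+w)$, do the following.

1. Put $\delta:=16\sqrt{n/m}$. Take $W$ from Corollary 4.1 for the current network, with parameter $\delta$.
2. Let $H$ consist of all $y$ with $\sum_ec(e)y_ez(e)=0$ for every $z\in W+W_0$.
3. Take $y$ from Lemma 5.1, and set $c(e):=(1+y_e)c(e)$ for every edge $e$.
4. Delete the edges of weight 0, and delete their coordinates from $W_0$.

**Theorem 5.2** *For $0<\varepsilon<1$, every connected undirected network with positive real weights has an $\varepsilon$-excess sparsifier with $O(n/\varepsilon^2)$ edges. Its Laplacian $\mathbf L'$ also satisfies $(1-\varepsilon)\mathbf L\preceq\mathbf L'\preceq(1+\varepsilon)\mathbf L$. With $O(n/\varepsilon^2+w)$ edges, one can in addition preserve $\sum_ec(e)z(e)$ exactly for all $z$ in a given subspace $W_0$ of dimension $w$.*

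**Proof:** Consider one iteration of EXCESS. For large $C$,

$$\dim(W+W_0)\le O(\sqrt{nm}\,\log(m/n))+w\le m/5,$$

so Lemma 5.1 applies. The Laplacian changes by a factor $1\pm\delta$, and the sums associated with $W_0$ do not change.

If $g(X)\le\lambda/300$, choose $z\in W$ nearest to $\chi(X)$. The weight of $X$ changes by

$$\Big|\sum_ec(e)y_e\big(\chi(X)(e)-z(e)\big)\Big|\le\|\chi(X)-z\|_c\le\delta g(X).$$

Otherwise it changes by at most $\delta d(X)\le301\delta g(X)$. The iteration therefore keeps $\lambda$ and changes each excess by a factor $1\pm301\delta$.

Each iteration deletes a constant fraction of the edges. The values of $\delta$ grow geometrically, and their sum is $O(\varepsilon/\sqrt C)$. For large $C$, the accumulated factors lie within $1\pm\varepsilon$. □

The near-minimum cuts and their polygons can be found in polynomial time [23, 5], and Theorem 4.1 needs only those positive scales $t$ for which some excess lies in $(t/2,t]$. Thus EXCESS uses polynomially many arithmetic operations, apart from calls to the deterministic polynomial-time algorithm of [18].

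Note that the theorem has no analogue for cuts separating a fixed pair $s,t$. Take a bipartite graph with sides $A,B$, unit weights and no isolated vertex. Join $s$ to each vertex of $A$, and $t$ to each vertex of $B$, with weight equal to the degree of that vertex. Among minimum $st$-cuts, the smallest side containing $s$ and $b\in B$ consists of $s$, $b$ and the neighbors of $b$ in $A$. This gives $2^{\Omega(n^2)}$ different families of minimum $st$-cuts. Networks with $m$ edges give only $2^{O(m\log n)}$ families, because the family is determined by a residual digraph.

## 6. Consequences

### 6.1. Cuts of Weight at Most $\lambda+k$

Let $N$ have integer weights and let $k\ge0$ be an integer. A network on $V$ is a **$k$-representation** of $N$ if every cut of excess at most $k$ keeps its weight, and every other cut has weight at least $\lambda+k+1$. Its own weights need not be integers.

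**Theorem 6.1** (i) *If $N$ has integer weights and $\lambda\ge600(k+1)$, then a reweighted subnetwork with $O(n\sqrt{k+1})$ edges is a $k$-representation of $N$.*

(ii) *For $k\ge2$ and $n>2\sqrt k$, there are networks with integer weights and arbitrarily large $\lambda$ whose $k$-representations all have $\Omega(n\sqrt k)$ edges.*

**Proof:** (i) Let $W_0$ be spanned by the vectors of the cuts of excess at most $2k+1$. Its dimension is $O(n\sqrt{k+1})$ by Theorem 4.2. Apply Theorem 5.2 with $\varepsilon=1/2$. These cuts keep their weights, and the others retain excess at least $(2k+2)/2$.

(ii) Let $r$ be the largest integer with $r(r+1)\le k$. Give the edges of a cycle $u_1,\dots,u_n$ a large weight $M$, and add unit weight to each pair at cyclic distance at most $r$. Every cut weighs at least $2M$, and every arc weighs at most $2M+r(r+1)$. So a $k$-representation preserves the weights of all arcs. In any network, for $j<l$, $X=\{u_j,\dots,u_{l-1}\}$ and $Y=\{u_{j+1},\dots,u_l\}$, we have

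$$c(u_j,u_l)=\tfrac12\big(d(X)+d(Y)-d(X\cap Y)-d(X\cup Y)\big).\tag{6.1}$$

Hence the representation contains all $nr$ edges. □

For $\lambda<600(k+1)$, the certificate of [21] is a $k$-representation with $O((k+1)n)$ edges. Thus linear size, independent of $\lambda$, holds for every fixed $k$.

### 6.2. Augmentation and Reliability

Adding nonnegative weights $b$ to arbitrary pairs of vertices raises the minimum cut weight by $\min_X\{g(X)+b(X,\overline X)\}$. This gives the next result at once.

**Corollary 6.1** *An $\varepsilon$-excess sparsifier preserves, within a factor $1\pm\varepsilon$, the increase in minimum cut weight caused by every nonnegative augmentation.* □

Now let each edge $e$ fail independently with probability $\exp(-\beta c(e))$, and let $u_N(\beta)$ be the probability that $N$ becomes disconnected. An ordinary sparsifier may change this probability by a factor exponential in $\varepsilon\beta\lambda$.

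**Corollary 6.2** *For $0<\varepsilon<1$, a connected network $N$ has a reweighted subnetwork $N'$ with $O(n\varepsilon^{-2}\log^2n)$ edges such that $|u_{N'}(\beta)-u_N(\beta)|\le\varepsilon u_N(\beta)$ for all $\beta\ge16\ln n/\lambda$.*

**Proof:** We may assume that $n$ is large and $\varepsilon>n^{-1/2}$, since otherwise it suffices to merge parallel edges. We use the Karger–Stein bound as in [16]: for half-integral $\alpha\ge1$, at most $n^{2\alpha}$ cuts weigh at most $\alpha\lambda$. Hence at most $n^3e^{x/8}$ cuts have $\beta g(X)\le x$. It follows that $\sum_Xe^{-\beta g(X)/2}=O(n^3)$, and that the cuts with $\beta g(X)>12\ln n$ contribute $O(1/n)$ to this sum.

The union of the edge sets of two distinct cuts $X,Y$ has weight

$$\tfrac12\big(d(X)+d(Y)+d(X\triangle Y)\big)\ge\tfrac12\big(3\lambda+g(X)+g(Y)\big).$$

The Bonferroni inequalities now give

$$u_N(\beta)=e^{-\beta\lambda}\Big(\sum_Xe^{-\beta g(X)}+O(n^{-2})\Big),$$

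where the sum is at least 1. The same formula holds for an excess sparsifier $N'$ with parameter $\varepsilon/(50\ln n)$. Terms with $\beta g(X)\le12\ln n$ change by a factor within $e^{\pm\varepsilon/4}$. The other terms total $O(1/n)$ in both networks. □

## 7. Hypergraphs and Symmetric Submodular Functions

In this section, $d=f_1+\cdots+f_m$, where each $f_i:2^V\to\mathbb R$ is submodular, $f_i(X)=f_i(\overline X)$, and $f_i(\emptyset)=0$. For a hypergraph, $f_i(X)$ is the weight of the $i$-th hyperedge if $X$ splits it, and 0 otherwise. We define $\lambda$ and $g$ as before, and assume $m\ge n$. Put

$$f(X)=(f_i(X))_i\in\mathbb R^m,\qquad\Delta(X,Y)=f(X)+f(Y)-f(X\cap Y)-f(X\cup Y).$$

The vector $\Delta(X,Y)$ is nonnegative. Inequality (2.1) still holds, and its slack is $\|\Delta(X,Y)\|_1$.

There may now be exponentially many minimum cuts, so no polygon representation is available.

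### 7.1. Two Types of Connected Families

A family of cuts is **circular** if all its members are arcs of one cyclic order of $V$.

**Lemma 7.1** *For a circular family with $a$ atoms and $0<\delta\le1$, there is a subspace of $\mathbb R^m$ of dimension $O(a\delta^{-1}\log(2/\delta))$ that is within $\ell_1$-distance $\delta g(X)$ of $f(X)$ for every member $X$.*

**Proof:** Order the atoms cyclically according to one representative vertex from each. The members are arcs of this order. For each $i$, define edges with label $i$ between the atoms by (6.1), with $f_i$ in place of $d$ (cf. [9]). Their weights are nonnegative by submodularity. By telescoping, the edges with label $i$ leaving an arc $X$ have total weight $f_i(X)$.

Apply Theorem 4.1 to the network of all these edges, with a sufficiently large threshold. The linear map $z\mapsto(\sum_{e\text{ with label }i}c(e)z(e))_i$ sends $\chi(X)$ to $f(X)$ and does not increase distances. Take the image of $W$. □

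The next lemma is a quantitative form of the distinction between circular and fully decomposable pieces in Cunningham's decomposition theory [10].

**Lemma 7.2** *Let $\mathcal B$ be a family of at least two cuts, with $a$ atoms. Suppose that any two members are joined in the crossing graph of $\mathcal B$ by a path of total excess at most $T$. If $\mathcal B$ is not circular, then there are distinct atoms $z,z'$ such that, with $U=V-z-z'$, the cuts*

$$z,\quad z',\quad U,\quad(X\cap U)\cup z,\quad(X\cap U)\cup z'$$

*have excess $O(T\log a)$ for every side $X$ of a member of $\mathcal B$.*

**Proof:** See Appendix 2. □

### 7.2. One Scale of Excess

For families that are not circular, we allow a further error term, which is small in a random direction.

**Lemma 7.3** *Let $\pi$ be a partition of $V$ into $a$ blocks, let $t>0$, and let $1/m\le\delta\le1$. There are a subspace $W\subseteq\mathbb R^m$ of dimension $O(a\delta^{-1}\log m)$ and numbers $\rho_i\ge0$ with $\sum_i\rho_i=O(a)$ that have the following properties.*

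(i) *For every cut $X$ that is a union of blocks and has $g(X)\le t$, there is a vector $v(X)$ such that $f(X)-v(X)$ is within $\ell_1$-distance $\delta t$ of $W$.*

(ii) *Let $\kappa>0$ and $I\subseteq\{i\mid\rho_i\le\kappa\}$. With probability at least $1-m^{-3}$, a standard Gaussian vector $\gamma\in\mathbb R^I$ satisfies $|\langle\gamma,v(X)\rangle|=O(t\sqrt\kappa\log^{3.5}m)$ for all these $X$.*

**Proof:** See Appendix 3. □

In place of Lemma 5.1 we use the subspace form of Rothvoss's theorem.

**Lemma 7.4** [25] *There is a constant $b>0$ such that the following holds for all sufficiently large $m$. If a closed, centrally symmetric convex set $Q\subseteq\mathbb R^m$ has standard Gaussian measure at least $1/2$, and $H$ is a subspace of codimension at most $bm$, then $Q\cap H\cap[-1,1]^m$ contains a point with at least $bm$ coordinates equal to $\pm1$.* □

Here the Gaussian measure of $Q\cap H$ within $H$ is at least that of $Q$, by symmetry and log-concavity.

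### 7.3. Combining All Scales

**Lemma 7.5** *If $\delta=\sqrt{n/m}\,\log^4m$ is below a sufficiently small constant, then there is $y\in[-1,1]^m$ with $\Omega(m)$ coordinates equal to $-1$ such that $|\langle y,f(X)\rangle|\le O(\delta)g(X)$ for every cut $X$.*

**Proof:** We build a subspace $W$ to which $y$ will be orthogonal.

First put in $W$ the vectors of a maximal noncrossing family of minimum cuts. If a minimum cut $X$ crosses a member $Y$, then $\Delta(X,Y)=0$. Moreover, $X\cap Y$ and $X\cup Y$ are minimum cuts, and they cross fewer members by Lemma 2.1(i). By induction, $W$ contains $f(X)$ for every minimum cut.

For each power of two $t$, a *$t$-component* is a component of the crossing graph of the cuts of excess at most $t$. A cut with excess in $(t/2,t]$ is treated according to its $t$-component.

*One-member components.* The cuts of this kind, over all scales, are pairwise noncrossing. Put their vectors in $W$.

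*Circular components with at least two members.* Take those that are inclusion-maximal over all scales. No cut in one crosses a cut in another, so they have at most $2n$ atoms in total by Lemma 2.1. Add the subspaces of Lemma 7.1 to $W$. The desired bound holds for all cuts treated so far, for any $y\in[-1,1]^m$ orthogonal to $W$.

*Noncircular components.* We first show that every cut that is a union of atoms of a noncircular $t$-component has excess $O(n^4t)$. Alternate cuts on a shortest path are pairwise noncrossing, so Lemma 7.2 applies with $T=4nt$. By (2.1), the function $A\mapsto g(A\cup z)$ on subsets of $U$ is subadditive under unions and intersections. Each atom in $U$ is an intersection of at most $n$ sets $X\cap U$. Hence $g(A\cup z)=O(n^4t)$ for every union $A\subseteq U$ of atoms. For nonempty $A$, also $g(A)\le g(A\cup z)+g(U)$. This proves the assertion.

Choose a power of two $\Lambda$ in $[m^7,2m^7]$. Let $\pi$ be the partition into atoms of a noncircular $t$-component. Let $\pi_1,\dots,\pi_\nu$ be those of the noncircular $(t/\Lambda)$-components contained in it. By the assertion, every cut that is a union of blocks of one $\pi_j$ has excess at most $\eta=t/m^2$. Put

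$$D=(|\pi|-3)-\sum_j(|\pi_j|-3).$$

Lemma 2.1(ii), applied to the set of blocks of $\pi$, gives $D=q+\nu-1\ge0$. If $D=0$, then $\pi=\pi_1$ and no member has excess above $t/2$. We may therefore assume $D\ge1$.

Let $\Phi(t)\in[0,n]$ be the sum of $|\pi|-3$ over the noncircular $t$-components. A family containing a noncircular family is noncircular. Thus the values of $D$ at scale $t$ sum to $\Phi(t)-\Phi(t/\Lambda)$. Over all scales they sum to at most $n\log_2\Lambda=O(n\log m)$.

Let $P_j$ be the union of the blocks common to $\pi$ and $\pi_j$. The sets $P_j$ are disjoint. Whenever $P_j$ has at least two blocks, choose one block $u_j$ and merge the others. The resulting partition $\hat\pi$ has at most $3q+2\nu\le6D$ blocks. Apply Lemma 7.3 to $\hat\pi$ and $2t$, and add its subspace to $W$.

Now $\dim W=O(n\delta^{-1}\log^2m)$, which is a small fraction of $m$. Add up the numbers $\rho_i$ over all $O(n\log m)$ applications of Lemma 7.3. On a set $I$ of at least half the indices, these totals are at most $\kappa=O((n/m)\log m)$. With probability at least $1/2$, a Gaussian vector on $I$ satisfies all the inequalities $|\langle\gamma,v(X)\rangle|\le O(\delta t)$. They define a symmetric convex set. Lemma 7.4 gives a vector $y\in[-1,1]^m$, supported on $I$ and orthogonal to $W$, that satisfies them. After a possible sign change, it has $\Omega(m)$ coordinates equal to $-1$. In each application,

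$$|\langle y,f(\hat X)\rangle|=O(\delta t)\quad\text{if }\hat X\text{ is a union of blocks of }\hat\pi\text{ and }g(\hat X)\le2t.\tag{7.1}$$

It remains to treat a cut $X$ with excess in $(t/2,t]$ in a noncircular $t$-component. We use induction on the excess. As $\delta$ is small, we may assume $|\langle y,f(Y)\rangle|\le g(Y)$ for every $Y$ of smaller excess.

Suppose that $X$ splits $P_j$, and choose its side containing $u_j$. Set $Y=X\cap P_j$ and $X'=X-(P_j-u_j)$. By (2.1),

$$g(X')\le g(X)+g(P_j-u_j)\le g(X)+\eta.$$

Since $X'\cup Y=X$ and $X'\cap Y=u_j$, we get $\|\Delta(X',Y)\|_1\le2\eta$. The cuts $Y$ and $u_j$ have excess at most $\eta$. Consequently, $|\langle y,f(X)-f(X')\rangle|\le4\eta$.

Make this replacement successively for each $j$. We reach a cut $\hat X$ that is a union of blocks of $\hat\pi$ and has excess at most $t+n\eta\le2t$. By (7.1),

$$|\langle y,f(X)\rangle|\le O(\delta t)+4n\eta=O(\delta)g(X),$$

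with a constant that does not grow in the induction. □

**Theorem 7.6** *Let $f_1,\dots,f_m$ be symmetric submodular functions on $n\ge2$ elements with $f_i(\emptyset)=0$. Let $d=\sum_if_i$, let $\lambda$ be its minimum over cuts, and let $0<\varepsilon<1$. There are weights $w_i\ge0$, of which $O(n\varepsilon^{-2}\log^8(n/\varepsilon))$ are nonzero, such that $d'=\sum_iw_if_i$ satisfies* (1.1).

**Proof:** While more than $Cn\varepsilon^{-2}\log^8(n/\varepsilon)$ terms remain, apply Lemma 7.5, multiply each $f_i$ by $1+y_i$, and discard the zero terms. Each step keeps $\lambda$ and changes every excess by a factor $1\pm O(\delta)$. The number of terms decreases geometrically, so the values of $\delta$ sum to $O(\varepsilon\log^4C/\sqrt C)$. Take $C$ sufficiently large. □

Theorem 7.6 is an existence statement. We leave open whether its weights can be found in polynomial time, and whether its logarithmic factors can be removed.

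## Appendix 1. Proof of Lemma 3.5

If $h\le1$, the distance through the root is at most 10. Let $h\ge2$, and let $A$ be the set of ends of the chords of depth at most $h-2$ in the component of $Z$. These chords form a connected family and cross no member of $Z$. By (∗), all of $Z$ lies in one closed arc $I$ between consecutive points $a,b$ of $A$. Fix chords $x_a,x_b$ of depth at most $h-2$ with ends $a,b$, respectively.

For $z\in Z$, follow a shortest path to the root, and let $z'$ be its first chord not contained in $I$. Such a chord exists: if the root is contained in $I$, it equals $ab$, and the preceding chord crosses it. Since $z'$ crosses a chord contained in $I$, it has one end in the interior of $I$. Its depth is therefore at least $h-1$. Its other end is outside $I$, so $z'$ crosses $ab$. One of $a,b$, say $a$, then lies strictly inside the interval $z'$.

Some chord on a shortest path from $x_a$ to the root crosses $z'$. Otherwise, by induction along that path, each chord would be contained in the interval $z'$ and have an end strictly inside it. This would contradict the maximality of the root. A chord crossing $z'$ has depth at least $h-2$, so it must be $x_a$ itself. Hence $z$ is at distance at most $(h+4)-(h-1)+1=6$ from $x_a$.

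Every member of $Z$ is thus within distance 6 of $x_a$ or $x_b$. If both are needed, connectedness of $Z$ shows that $x_a$ and $x_b$ are at distance at most 13. The required bound is $6+13+6=25$. □

## Appendix 2. Proof of Lemma 7.2

Contract every atom to an element. The members of $\mathcal B$ then separate all pairs of elements. By Lemma 2.1(i), every cut with at least two elements on each side is crossed by a member.

**Step 1: Shortening a path.** Let $Y_0,\dots,Y_{h+1}$, $h\ge1$, be a path in the crossing graph whose ends do not cross. We show that some cut of excess at most $\sum_{i=1}^hg(Y_i)$ crosses both ends.

Use induction on $h\ge2$, the case $h=1$ being clear. We may assume that the path is induced. By Lemma 2.1(i), choose the side $Y_3$ inside a corner of $Y_0,Y_1$. Choose the sides $Y_0,Y_2$ disjoint. Since $Y_2$ meets $Y_3$, the set $Y_3$ is disjoint from $Y_0$. Choose the side $Y_1$ disjoint from $Y_3$. Then $Y_1\cup Y_2$ splits the disjoint sets $Y_0$ and $Y_3$, and so crosses both. By (2.1), it can replace $Y_1,Y_2$.

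**Step 2: Frames.** A *frame* of level $\tau\ge T$ is a partition $(Z,U,Z')$ of $V$ with $|U|\ge2$ whose three blocks have excess at most $\tau$. For $A\subseteq U$, put

$$\alpha(A)=g(A\cup Z),\qquad\beta(A)=g(A\cup Z')=\alpha(U-A).$$

By (2.1), both functions are subadditive under unions and intersections, and

$$g(A)\le\alpha(A)+\tau\ \ (A\ne\emptyset),\qquad g(A\cup Z\cup Z')\le\alpha(A)+\tau\ \ (A\ne U).\tag{A.1}$$

Let $\mathcal L=\{A\subseteq U\mid\alpha(A)\le4\tau\}$. It contains $\emptyset$ and $U$.

Suppose that a cut $X$ of excess at most $\tau$ splits $Z\cup Z'$. Choose its side so that $X$ meets $Z$ and $\overline X$ meets $Z'$. Uniting $X$ with $Z$ and then intersecting with $\overline{Z'}$ gives $\alpha(X\cap U)\le3\tau$.

Any other member of $\mathcal B$ has a side $X\subseteq U$. We claim that $X=A'-A$ for some $A\subseteq A'$ in $\mathcal L$. This is clear for $X=U$. Otherwise, since a member crosses $U$, Step 1 gives a cut of excess at most $T$ that crosses both $X$ and $U$. By the preceding paragraph, some $B\subseteq U$ with $\alpha(B)\le3\tau$ splits $X$. Then $A'=B\cup X$ and $A=B-X$ belong to $\mathcal L$ by (2.1).

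In particular, $\mathcal L$ separates all pairs of elements of $U$.

**Step 3: The case where $\mathcal L$ is not a chain.** For $B,C\subseteq U$, (A.1) and (2.1) give

$$\beta(B\cup C)\le\alpha(B)+\beta(C)+\tau\quad\text{if }B\cap C\ne\emptyset,\tag{A.2}$$

$$\alpha(B\cap C),\ \beta(B\cap C)\le\alpha(B)+\beta(C)+\tau\quad\text{if }B\cup C\ne U.\tag{A.3}$$

For (A.2), unite $B$ with $C\cup Z'$. For the bound on $\beta$ in (A.3), intersect $B\cup Z\cup Z'$ with $C\cup Z'$. The bound on $\alpha$ is symmetric.

Let $A,A'\in\mathcal L$ be incomparable, and put $P=A-A'$, so that $\emptyset\ne P\ne U$. Applying (A.3) to $A$ and $U-A'$ gives $\beta(P),\beta(U-P)\le9\tau$.

Let $B\in\mathcal L$. If $B$ lies inside $P$ or $U-P$, then (A.3) gives $\beta(B)\le14\tau$. Otherwise (A.2) bounds both $\beta(B\cup P)$ and $\beta(B\cup(U-P))$ by $14\tau$. Intersecting these sets gives $\beta(B)\le28\tau$.

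Thus $\alpha$ and $\beta$ are at most $28\tau$ on the members of $\mathcal L$ and their complements in $U$. By Step 2, they are at most $32\tau$ on all sets $X\cap U$ with $X\in\mathcal B$.

**Step 4: A frame with two singletons.** Two crossing members $X,Y$ give a frame $(Y-X,\,X,\,\overline{X\cup Y})$ of level $2T$. We find distinct $z,z'\in U$ such that $\{z\}$, $\{z'\}$ and $\{z,z'\}$ have excess $O(T\log a)$.

If $\mathcal L$ is a chain, it is a maximal chain, so it contains sets $\{z\}$ and $\{z,z'\}$. Their excesses are $O(T)$ by (A.1). So is the excess of $\{z'\}=\{z,z'\}\cap\overline{Z\cup\{z\}}$, by (2.1).

If $\mathcal L$ is not a chain, start with a nonempty proper subset of $U$ in $\mathcal L$. Repeatedly split the current set by a member of $\mathcal L$ and keep the smaller part. By Step 3, we reach $\{z\}$ with $\alpha(\{z\})=O(T\log a)$. Starting from the complementary subset gives $z'$ in the same way. Subadditivity and (A.1) give the required bounds.

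Finally, apply Steps 2 and 3 to the frame $(\{z\},V-\{z,z'\},\{z'\})$, of level $O(T\log a)$. If its family $\mathcal L$ were a chain, we could list $z$, then the other elements in chain order, and $z'$ last. By Step 2, every member of $\mathcal B$ would be an arc of this order. Hence $\mathcal L$ is not a chain, and Step 3 proves the lemma. □

## Appendix 3. Proof of Lemma 7.3

**Step 1: Clusters.** We decompose the family of cuts in (i) by growing balls. Pick a remaining cut. If it crosses no remaining cut, remove it and put its vector in $W$. This happens at most $2a$ times.

Otherwise, let $a_j$ be the number of atoms of the ball of radius $j$ around it in the remaining crossing graph. Some $j$ with $1\le j\le\log_2a$ satisfies $a_{j+1}\le2a_j$. Remove the ball of radius $j+1$ as a *cluster*. No later cut crosses its inner ball of radius $j$. By Lemma 2.1, the inner balls have at most $2a$ atoms in total, so the clusters have at most $4a$. In each cluster, any two cuts are joined by a path of total excess $O(t\log m)$.

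Use Lemma 7.1 for the circular clusters. Put $v(X)=0$ for all cuts treated so far.

For a noncircular cluster, regard its atoms as elements. Take $z,z',U$ from Lemma 7.2, with excess bound $\tau=\Theta(t\log^2m)$. We shall spend $O(|U|)$ dimensions and add $O(|U|)$ to $\sum_i\rho_i$. It suffices to prove (ii) for this cluster with failure probability at most $m^{-4}$.

**Step 2: The error vectors.** Each member has a side $A\cup z$ or $A$, with $A\subseteq U$. Call these sets $A$ *relevant*. The greedy algorithm for submodular functions gives modular functions $\mu_i$ such that

$$h_i(A)=f_i(A\cup z)-f_i(z)-\mu_i(A)$$

is nonnegative and submodular, with $h_i(\emptyset)=h_i(U)=0$. Also put

$$r(A)=f(A\cup z)-f(A)-f(U\cup z)+f(U).$$

Add $f(z)$, $f(U)$, $f(U\cup z)$ and the vectors $(\mu_i(u))_i$, $u\in U$, to $W$. Then (i) holds with $v(A\cup z)=h(A)$ and $v(A)=h(A)-r(A)$, where $h=(h_i)_i$.

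The function

$$s(A)=\sum_i\big(h_i(A)+h_i(U-A)\big)=g(A\cup z)+g(A\cup z')-g(z)-g(z')$$

is nonnegative, symmetric and submodular on $U$. It is at most $2\tau$ on relevant sets.

**Step 3: The term $h$.** We adapt the covering argument of [14] for sums of norms. We use Borell's lemma, Dudley's inequality and Gaussian concentration in their standard forms (see [2]).

The Lovász extension $\hat h_i$ of $h_i$ is nonnegative and sublinear. Thus $p_i(x)=\hat h_i(x)+\hat h_i(-x)$ is a seminorm on $\mathbb R^U$. With $p=\sum_ip_i$, we have

$$p(\mathbf 1_A)=s(A),\qquad|h_i(A)-h_i(A')|\le p_i(\mathbf 1_A-\mathbf 1_{A'}).$$

Pass to the quotient by the kernel of $p$. Let $\xi$ have density proportional to $e^{-p}$, and add $\mathbb E\,p_i(\xi)$ to $\rho_i$. These contributions sum to the dimension of the quotient, which is at most $|U|$.

Write $\|x\|_*=\max_{i\in I}p_i(x)$. By Borell's lemma, a seminorm of a log-concave vector has an exponential tail at the scale of its mean. Hence $\mathbb E\|\xi\|_*\le\kappa'$ for some $\kappa'=\Theta(\kappa\log m)$. The set $Q=\{x\mid\|x\|_*\le2\kappa'\}$ has probability at least $1/2$, and its translate $Q+x$ has probability at least $e^{-p(x)}/2$.

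Suppose that $x_1,\dots,x_M$ lie in the unit ball of $p$ and have pairwise $\|\cdot\|_*$-distances greater than $\eta$. The sets $Q+(4\kappa'/\eta)x_j$ are then disjoint, so

$$M\le2\exp(4\kappa'/\eta).$$

Applying this to $x,0,-x$ also shows that $\|x\|_*\le10\kappa'$ on that ball.

Restrict the vectors $h(A)/(2\tau)$, for relevant $A$, to the coordinates in $I$. Since $\sum_{i\in I}p_i(x)^2\le p(x)\|x\|_*$, their Euclidean norms are at most $\sqrt{10\kappa'}$. Their Euclidean covering number at radius $u$ is at most $\min\{2^n,\,2\exp(8\kappa'/u^2)\}$. Dudley's inequality gives

$$\mathbb E\max_A|\langle\gamma,h(A)\rangle|\le O(\tau)\int_0^{\sqrt{10\kappa'}}\min\{\sqrt n,\sqrt{\kappa'}/u\}\,du=O(\tau\sqrt\kappa\log^{1.5}m).$$

By Gaussian concentration, a bound of the same order holds with probability at least $1-m^{-5}$.

**Step 4: The term $r$.** By submodularity, every coordinate of $r(A)$ is nonnegative and nonincreasing in $A$. For $A\ne\emptyset$,

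$$\|r(A)\|_1=g(A\cup z)-g(A)-g(z')+g(U)\le g(A\cup z)+\tau.$$

Let $\mathcal M$ consist of the inclusion-minimal nonempty sets $M\subseteq U$ with $s(M)\le4\tau$. Symmetry and submodularity give

$$s(A-A')+s(A'-A)\le s(A)+s(A'),\tag{A.4}$$

so the members of $\mathcal M$ are disjoint. Each has $g(M\cup z)\le6\tau$, and hence $\|r(M)\|_1\le7\tau$. Add $\sum_{M\in\mathcal M}r_i(M)/\tau$ to $\rho_i$. These contributions sum to at most $7|U|$.

A nonempty relevant set contains a member of $\mathcal M$. If $A,A'$ are relevant and $A-A'\ne\emptyset$, then $A-A'$ contains one as well, by (A.4). A relevant set is therefore determined by the members of $\mathcal M$ that it contains. In particular, at most $m^j$ relevant sets contain exactly $j$ members.

For such a set $A$, with $j\ge1$, monotonicity gives $r_i(A)\le\tau\kappa/j$ for $i\in I$. Also $\|r(A)\|_1\le2\tau$. Thus $\langle\gamma,r(A)\rangle$ has variance at most $2\tau^2\kappa/j$. A union bound over $j$ and $A$ shows that all these variables are $O(\tau\sqrt{\kappa\log m})$ in absolute value, with probability at least $1-m^{-5}$.

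Since $\tau=O(t\log^2m)$, Steps 3 and 4 prove (ii). □
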